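\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[ruled]{algorithm2e}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\image}{image}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\EE}{\mathsf{E}}
\DeclareMathOperator{\PP}{\mathsf{P}}
\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Let}{\coloneqq}
\newcommand{\Ju}{J^*_{\mathrm{unit}}}

\title{Optimal Dictionaries for Least Squares Representation under Random Erasures}
\author{Claude}
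\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sheriff and Chatterjee found the dictionaries of $K$ vectors in $\R^n$ that represent a random vector with the least mean squared norm of the coefficients. We treat the problem in which only a random subset of $k$ dictionary vectors may be used. Under a bound on the total energy of the dictionary, we prove an explicit lower bound on the cost for every distribution and all $n\le k\le K$. For $k=K$ it recovers their theorem. It is attained up to a factor $1+o(1)$, uniformly in the distribution and in $K$, whenever $k-n$ is large compared with $\sqrt{k}\,(\log k)^{3/2}$. The proof rests on a trace inequality for the harmonic mean of the frame operators of the subsets. The same inequality shows that no sequence of frames asymptotically outperforms the MANOVA spectrum in noise amplification or in Shannon transform, as conjectured by Haikin, Gavish, Mixon and Zamir.
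\end{abstract}

\maketitle

\section{Introduction}

A \emph{dictionary} is a finite list of vectors $d_1,\dots,d_K\in\R^n$, called \emph{atoms}, whose linear combinations serve to represent other vectors. Let $V$ be a random vector with second moment $\Sigma=\EE[VV^\top]$, and let the cost of a representation be the squared norm of its coefficients. Sheriff and Chatterjee \cite{SC17} proved that the least average cost achievable with $K$ unit atoms is $(\tr\Sigma^{1/2})^2/K$, and that a dictionary achieves it exactly when
\begin{equation}\label{e:SC}
\sum_{i=1}^K d_id_i^\top=M_*\Let\frac{K}{\tr\Sigma^{1/2}}\,\Sigma^{1/2}.
\end{equation}
This article asks what takes the place of that theorem when some atoms are unavailable.

A small example shows that \eqref{e:SC} no longer decides the matter. Let $V$ be uniform on the unit circle and let $K=4$. The dictionary $(e_1,e_1,e_2,e_2)$ satisfies \eqref{e:SC}, and so do the four unit vectors at angles $0,\pi/4,\pi/2,3\pi/4$. Now keep only two atoms, chosen at random. The first dictionary fails to span the plane with probability $1/3$. The second always spans it, at an average cost of $5/3$. The cost is therefore not a function of $\sum_i d_id_i^\top$, and the reduction to a convex problem in that matrix, on which \cite{SC17} is built, is lost.

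Erasures arise naturally in the control problem that motivates \cite{SC17}. There the atoms are the columns of the reachability matrix of a linear system, and the coefficients are the control inputs. An actuator that is known to be unavailable in a given time slot deletes one column, and the cost studied here is the average control energy needed with the remaining ones. The same quantity is the weighted mean squared error of least squares reconstruction from noisy frame coefficients of which some have been lost.

The theorem of \cite{SC17} was extended in \cite{SC20} to atoms of arbitrary prescribed lengths, still without erasures. Work on erasures has concentrated on the isotropic case. Unit norm tight frames are optimal for one erasure \cite{GKK01}, and equiangular tight frames (ETFs) are optimal in a worst case sense for two \cite{HP04}. When a fixed fraction of the atoms is erased, Haikin and Zamir \cite{HZ16} conjectured that frames whose random subsets have Wachter's MANOVA spectrum are asymptotically optimal. The monograph \cite[Chapter 1]{HGMZ21} states this conjecture for several performance measures, among them noise amplification and the Shannon transform. Kunisky \cite{Kun23} proved that random subsets of ETFs do have this spectrum. In the converse direction, \cite{HZG18} bounds the moments of orders $2$, $3$ and $4$ for all unit norm frames, and leaves open the moment of order $-1$, which is the cost considered here. We know of no earlier proof of that bound.

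Our contributions are the following.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item Theorem \ref{t:main} extends the theorem of \cite{SC17} to any number of erasures, for every $\Sigma$, over all dictionaries with $\sum_i\norm{d_i}^2\le K$. Its lower bound holds in every dimension and is asymptotically exact. A randomized polynomial time algorithm produces nearly optimal dictionaries.
\item Theorem \ref{t:unit} treats atoms of exactly unit length. Under a mild condition on $\Sigma$, its upper and lower bounds agree in several limiting regimes, and are asymptotically within five percent of each other whenever $k\ge 2n$.
\item Proposition \ref{p:iso} determines the isotropic optimum asymptotically, with or without unit lengths. Theorem \ref{t:manova} proves the conjectured extremality of the MANOVA spectrum for noise amplification and for the Shannon transform.
\end{itemize}

Section \ref{s:problem} formulates the problem and states the results. Section \ref{s:tools} establishes the matrix inequalities on which they depend. The proofs of the results and the algorithm occupy Section \ref{s:proofs}, and Section \ref{s:conclusion} lists what remains open.

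\subsection*{Notations}
We write $[K]=\{1,\dots,K\}$ and identify a dictionary with the $n\times K$ matrix $D$ whose columns are its atoms. For $A\subset[K]$, the matrix $D_A$ consists of the columns indexed by $A$. We put $S_A\Let D_AD_A^\top$ and $S\Let S_{[K]}$. The \emph{energy} of $D$ is its squared Frobenius norm $\norm{D}_F^2=\tr S$. The symbol $\norm{\cdot}$ stands for the Euclidean or operator norm, and $\preceq$ for the positive semidefinite order. Unless stated otherwise, $T$ is a uniformly random $k$-element subset of $[K]$. All constants implied by $O(\cdot)$ are absolute.

\section{The $\ell_2$-optimal dictionary problem with erasures and its solution}\label{s:problem}

Let $V$ be a random vector in $\R^n$, independent of $T$, with finite second moment $\Sigma\ne0$. The dictionary is fixed in advance. A \emph{scheme} $f$ sees both $T$ and $V$ and returns the coefficients of the available atoms. We consider the problem
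\begin{equation}\label{e:problem}
\begin{aligned}
&\minimize_{D,\,f}&&\EE\bigl[\norm{f(T,V)}^2\bigr]\\
&\text{subject to}&&
\begin{cases}
\norm{D}_F^2\le K,\\
D_Tf(T,V)=V\quad\text{almost surely}.
\end{cases}
\end{aligned}
\end{equation}
Its optimal value is denoted by $J^*$. If every atom is required to have length one, the optimal value is denoted by $\Ju$. Since $\Ju\ge J^*$, lower bounds on $J^*$ apply to both problems. As in \cite{SC17}, we deal first with nonsingular $\Sigma$.

\subsection{Step I: $\Sigma$ is positive definite}
Let $n\le k\le K$. A dictionary admits a feasible scheme if and only if every $S_T$ is invertible. Its best scheme is then the minimum norm solution $f(T,v)=D_T^\top S_T^{-1}v$, whose cost is
\[
J(D)\Let\tr\bigl(\Sigma\,\EE[S_T^{-1}]\bigr).
\]
We set $J(D)=\infty$ if some $S_T$ is singular. Define
\[
a\Let\frac{K+1}{k+1},\qquad b\Let\frac{K-k}{(k+1)(k+1-n)},\qquad q(Y)\Let a\tr(Y^2)+b\,(\tr Y)^2 .
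\]
The form $q$ is positive definite on symmetric matrices. Let $X$ be the positive definite solution of
\begin{equation}\label{e:X}
aX^4+b\,(\tr X)\,X^3=\Sigma .
\end{equation}
There is exactly one. Indeed, for $t\ge0$ the map $\phi_t(x)=ax^4+btx^3$ is an increasing bijection of $(0,\infty)$, and \eqref{e:X} says that $X=\phi_t^{-1}(\Sigma)$ with $t=\tr\phi_t^{-1}(\Sigma)$. The right side of this scalar equation is positive, continuous and nonincreasing in $t$, so it has a unique root, which bisection finds.

\begin{theorem}\label{t:main}
Consider \eqref{e:problem} with $\Sigma$ positive definite and $n\le k\le K$, and put
\[
\Phi\Let\frac{q(X)^2}{K}.
\]
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The minimum in \eqref{e:problem} is attained, and $J^*\ge\Phi$.
\item A dictionary of energy at most $K$ has $J(D)=\Phi$ if and only if
\[
\bigl(\EE[S_T^{-1}]\bigr)^{-1}=\frac{K}{q(X)}\,X^2 .
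\]
If $k<K$, every nonzero atom of such a dictionary is an eigenvector of $\Sigma$.
\item There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1]$,
\[
k-n\ge C\varepsilon^{-3}\sqrt{k}\,(\log 2k)^{3/2}\qquad\Longrightarrow\qquad J^*\le(1+\varepsilon)\,\Phi .
\]
Under this condition, Algorithm \ref{algo} returns a dictionary of cost at most $(1+\varepsilon)\Phi$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

For $k=K$ we have $a=1$, $b=0$ and $X=\Sigma^{1/4}$. Then $\Phi=(\tr\Sigma^{1/2})^2/K$, and the condition in (ii) is \eqref{e:SC}. Every positive definite matrix of trace $K\ge n$ is a sum of $K$ rank one orthogonal projections \cite[Section 3]{SC17}, so this case is the main theorem of \cite{SC17}.

\subsection{Step II: $\Sigma$ is singular}
The reduction is the same as in the absence of erasures.

\begin{lemma}\label{l:singular}
Let $\rank\Sigma\le k\le K$. Neither $J^*$ nor $\Ju$ changes if the atoms are required to lie in $\image\Sigma$. Hence the bounds of Theorem \ref{t:main} hold with $n$ replaced by $\rank\Sigma$ and $\Sigma$ restricted to its image.
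\end{lemma}

\subsection{Atoms of unit length}
The dictionaries built by Algorithm \ref{algo} generally have atoms of different lengths. For unit atoms we have the following additional bounds.

\begin{theorem}\label{t:unit}
Consider a sequence of problems with $\Sigma$ positive definite, $k\to\infty$, $k/K\to p\in[0,1]$ and $n/k\to\beta\in[0,1)$. Then
\[
\liminf\frac{k\,\Ju}{(\tr\Sigma^{1/2})^2}\ge\frac{1+(1-p)\beta}{1-(1-p)\beta^2}.
\]
If moreover $\norm{\Sigma^{1/2}}\log K/\tr\Sigma^{1/2}\to0$, then
\[
\limsup\frac{k\,\Ju}{(\tr\Sigma^{1/2})^2}\le\frac{1-p\beta}{1-\beta}.
\]
\end{theorem}

The ratio of the lower bound to the upper bound is
\[
1-\frac{p(1-p)\beta^3}{(1-p\beta)\bigl(1-(1-p)\beta^2\bigr)}.
\]
It equals $1$ if $p\in\{0,1\}$ or $\beta=0$. For $\beta\le1/2$ it is at least $1-\frac{p(1-p)}{(2-p)(3+p)}>0.95$.

\subsection{Discussion and a numerical example}

\begin{remark}
Let $\sigma_j$ and $x_j$ be corresponding eigenvalues of $\Sigma$ and $X$. By \eqref{e:X}, $q(X)=\sum_j\sigma_j/x_j^2$. Using this for one factor of $q(X)^2$, the Cauchy--Schwarz and H\"older inequalities give the closed form bound
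\[
J^*\ge\Phi\ge\frac1K\Bigl(a\,(\tr\Sigma^{1/2})^2+b\,(\tr\Sigma^{1/3})^3\Bigr).
\]
The first term is roughly the optimal cost for $k$ reliable atoms. The second is a price for not knowing which $k$ atoms will be available.
\end{remark}

\begin{remark}
Part (iii) of Theorem \ref{t:main} needs some hypothesis on $k-n$. Let $n=k=2$, $\Sigma=I/2$ and $K\ge6$, so that $\Phi<2$. Some $m\ge K/2$ atoms have squared length at most $2$. Two of them at angle $\theta$ cost at least $1/(2\theta^2)$, and the $m$ angles between consecutive lines add up to $\pi$. Hence $J^*\ge m^3/\bigl(2\pi^2\binom K2\bigr)\ge K/(8\pi^2)$.
\end{remark}

\begin{example}
Let $n=2$, $K=5$, $k=4$ and $\Sigma=\frac15\diag(104,7)$. Then $a=6/5$, $b=1/15$, $X=\diag(2,1)$ and $\Phi=8.712$. Take three copies of $\sqrt{130/99}\,e_1$ and two copies of $\sqrt{35/66}\,e_2$. This dictionary has energy $5$ and $\EE[S_T^{-1}]=\diag(0.33,\,1.32)$. Its cost is $8.712$, so it is exactly optimal.
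\end{example}

\subsection{Uniform distribution over the unit sphere}
Here $\Sigma=I/n$. A dictionary is a \emph{tight frame} if $S$ is a positive multiple of $I$. It is an \emph{ETF} if, in addition, its atoms have unit length and $|d_i^\top d_j|$ is the same for all $i\ne j$.

\begin{proposition}\label{p:iso}
If $\Sigma=I/n$ and $n\le k\le K$, then
\[
\frac nK\cdot\frac{K-n+1}{k-n+1}=\Phi\le J^*\le\frac nK\cdot\frac{K-n-1}{k-n-1},
\]
where the last inequality requires $k\ge n+2$. If $k-n\to\infty$ and $n/\log K\to\infty$, then also $\Ju/\Phi\to1$.

A dictionary of energy at most $K$ has cost $\Phi$ if and only if $S=\frac KnI$ and $\det S_T$ does not depend on $T$. For $k=K-1$ these are the unit norm tight frames, and for $k=K-2$ they are the ETFs.
\end{proposition}

The factor $(K-n+1)/(k-n+1)$ is known from volume sampling \cite{AB13,DW18}, where $T$ is drawn with probability proportional to $\det S_T$. There it bounds the cost of the best subset from above. Here it bounds the uniform average from below.

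The next result allows complex atoms and $k<n$. For $p,\gamma\in(0,1)$ put $t_\pm=\bigl(\sqrt{p(1-\gamma)/\gamma}\pm\sqrt{1-p}\bigr)^2$ and
\[
\nu(dt)\Let\frac{\gamma\sqrt{(t_+-t)(t-t_-)}}{2\pi t(1-\gamma t)}\,\mathbf 1_{(t_-,t_+)}(t)\,dt+(p+\gamma-1)_+\,\delta_{1/\gamma}(dt).
\]
This is the MANOVA law in the scaling of \cite{HZG18}, normalized to have mass $\min(p,\gamma)$.

\begin{theorem}\label{t:manova}
Take any sequence of real or complex $n\times K$ matrices $D$ with $\norm{D}_F^2\le K$, where $K\to\infty$ and $n/K\to\gamma\in(0,1)$. Let $p\in(0,1)$. Let $T$ be a uniform $k$-subset with $k/K\to p$, or let it contain each index independently with probability $p$. Let $\theta_1,\dots,\theta_r$, with $r=\min(n,|T|)$, be the squared singular values of $D_T$. Fix $\lambda\ge0$, $\xi>0$ and real numbers
\[
c_1<\int\frac{\nu(dt)}{\lambda+t},\qquad c_2>\int\log(1+\xi t)\,\nu(dt).
\]
Then, with probability tending to one,
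\[
\frac1K\sum_{j=1}^r\frac1{\lambda+\theta_j}\ge c_1\qquad\text{and}\qquad\frac1K\sum_{j=1}^r\log(1+\xi\theta_j)\le c_2 .
\]
For large $K$ both inequalities also hold in expectation.
\end{theorem}

Up to normalization, the first sum with $\lambda=0$ is the noise amplification of \cite{HZ16,HGMZ21}, and the second is the Shannon transform. For ETFs and independent erasures, the spectral distribution converges in probability to the MANOVA law \cite[Theorem 1.9]{Kun23}. So ETFs attain both bounds for all $\lambda>0$ and $\xi>0$, and are asymptotically optimal among all frames for these criteria. For $\lambda=0$ and uniform $k$-subsets with $p>\gamma$, the bound equals $\gamma^2(1-\gamma)/(p-\gamma)$, and Proposition \ref{p:iso} shows that unit norm frames attain it.

\section{A class of trace inequalities for random subsets of a dictionary}\label{s:tools}

For $k<K$, let $T'$ be a uniform $(k+1)$-subset of $[K]$. Counting pairs in two ways gives, for any function $\varphi$,
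\begin{equation}\label{e:exchange}
\EE\sum_{i\notin T}\varphi(T\cup\{i\},i)=\frac{K-k}{k+1}\,\EE\sum_{i\in T'}\varphi(T',i).
\end{equation}
The combination of this identity with leverage scores is a known device. It appears in \cite{CLM15}, and Mourtada \cite{Mou22} used its analogue for independent samples, with the Sherman--Morrison formula and convexity, to bound the minimax risk of least squares from below. His argument corresponds to the case $\lambda=0$, $M=I$ of the next theorem, in which the error is weighted by the second moment of the design itself. To compare different dictionaries for a fixed $\Sigma$, we introduce a free matrix $M$ and afterwards choose it as a function of the dictionary.

In Theorem \ref{t:trace} and Corollary \ref{c:ridge} the atoms may be complex, with $\top$ read as the conjugate transpose.

\begin{theorem}\label{t:trace}
Let $1\le k\le K$ and $\lambda\ge0$, and suppose that every $\lambda I+S_T$ is invertible. Put $G\Let\EE[(\lambda I+S_T)^{-1}]$ and $Q\Let I-\lambda G$. Then every $M\succeq0$ satisfies
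\[
\tr(MSMG)\ge\frac{K+1}{k+1}\,\tr(M^2Q)+\frac{K-k}{k+1}\cdot\frac{\bigl(\tr(MQ)\bigr)^2}{k+1-\tr Q}.
\]
\end{theorem}

\begin{proof}
For $|A|\ge k$ let $G_A=(\lambda I+S_A)^{-1}$ and $Q_A=I-\lambda G_A=G_AS_A$. Then $0\preceq Q_A\preceq I$, $\tr Q_A\le|A|$, and $Q_A$ increases with $A$. Put $z_i=Md_i$. In an eigenbasis of $G_A$, with eigenvalues $g_j$,
\[
\tr(G_AMG_A^{-1}M)=\sum_{j,l}\frac12\Bigl(\frac{g_j}{g_l}+\frac{g_l}{g_j}\Bigr)|M_{jl}|^2\ge\tr(M^2).
\]
Since $S_A=G_A^{-1}-\lambda I$, it follows that
\begin{equation}\label{e:inside}
\sum_{i\in A}z_i^\top G_Az_i=\tr(G_AMS_AM)\ge\tr(M^2Q_A),
\end{equation}
with equality only if $M$ commutes with $S_A$. This settles the case $k=K$.

Let $k<K$. Splitting the atoms into available and erased ones and using \eqref{e:exchange},
\begin{equation}\label{e:split}
\tr(MSMG)=\EE\sum_{i\in T}z_i^\top G_Tz_i+\frac{K-k}{k+1}\,\EE\sum_{i\in T'}z_i^\top G_{T'\setminus\{i\}}z_i .
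\end{equation}
By \eqref{e:inside}, the first expectation is at least $\tr(M^2Q)$. For $i\in T'$ put $\ell_i=d_i^\top G_{T'}d_i$. Then $1-\ell_i=\det G_{T'}/\det G_{T'\setminus\{i\}}>0$, and the Sherman--Morrison formula gives
\[
z_i^\top G_{T'\setminus\{i\}}z_i=z_i^\top G_{T'}z_i+\frac{|z_i^\top G_{T'}d_i|^2}{1-\ell_i}.
\]
Moreover,
\[
\sum_{i\in T'}z_i^\top G_{T'}d_i=\tr(MQ_{T'}),\qquad\sum_{i\in T'}(1-\ell_i)=k+1-\tr Q_{T'} .
\]
Write $Q'=\EE Q_{T'}$. Inequality \eqref{e:inside} and the Cauchy--Schwarz inequality over the pairs $(T',i)$ yield
\begin{equation}\label{e:outside}
\EE\sum_{i\in T'}z_i^\top G_{T'\setminus\{i\}}z_i\ge\tr(M^2Q')+\frac{\bigl(\tr(MQ')\bigr)^2}{k+1-\tr Q'}.
\end{equation}
We can couple $T\subset T'$, so $Q'\succeq Q\succeq0$. Replacing $Q'$ by $Q$ therefore does not increase the right side. Substitution into \eqref{e:split} finishes the proof.
\end{proof}

The choice $M=G^{-1/2}$ turns the left side into $\tr S$, the energy of the dictionary. We record the result separately for $\lambda=0$ and $\lambda>0$.

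\begin{corollary}\label{c:energy}
If every $S_T$ is invertible and $R\Let(\EE[S_T^{-1}])^{-1/2}$, then
\[
q(R)\le\norm{D}_F^2 .
\]
If equality holds and $k<K$, then every nonzero atom is an eigenvector of $R$, and $d_i^\top RS_T^{-1}d_i$ has the same value for all $T$ and all $i\notin T$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{t:trace} with $\lambda=0$ and $M=R$, so that $Q=I$. Equality forces equality in \eqref{e:inside} for all sets of sizes $k$ and $k+1$. Then $R$ commutes with each difference $S_{T\cup\{i\}}-S_T=d_id_i^\top$. It also forces equality in the Cauchy--Schwarz step of \eqref{e:outside}, which means that $z_i^\top G_{T'}d_i/(1-\ell_i)=d_i^\top RS_{T'\setminus\{i\}}^{-1}d_i$ is constant.
\end{proof}

\begin{corollary}\label{c:ridge}
For $\lambda>0$, the number $m\Let\EE\tr\bigl(S_T(\lambda I+S_T)^{-1}\bigr)$ satisfies
\[
\norm{D}_F^2\,(n-m)(k+1-m)\ge\lambda\,n\,m\,(K+1-m).
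\]
\end{corollary}

\begin{proof}
Take $M=G^{-1/2}$ and put $g=\frac1n\tr G$, so that $m=\tr Q=n(1-\lambda g)$. The functions $t^{-1}-\lambda$ and $t^{-1/2}-\lambda t^{1/2}$ are convex on $(0,\infty)$. Jensen's inequality over the eigenvalues of $G$ gives $\tr(M^2Q)\ge m/g$ and $\tr(MQ)\ge m/\sqrt g\ge0$. Hence
\[
\norm{D}_F^2\ge\frac mg\Bigl(\frac{K+1}{k+1}+\frac{(K-k)m}{(k+1)(k+1-m)}\Bigr)=\frac mg\cdot\frac{K+1-m}{k+1-m}.
\]
Now substitute $g=(n-m)/(\lambda n)$.
\end{proof}

For unit atoms there is a further inequality. Its proof inserts a trial matrix into the standard variational formula for a harmonic mean, as one does when bounding the effective conductivity of a random medium.

\begin{proposition}\label{p:unit}
Suppose that the atoms have unit length and every $S_T$ is invertible. Put $N=k+1$ and $\kappa=K-k$. With $R$ as in Corollary \ref{c:energy},
\[
\tr(R^2)\le k-\frac{(n-1)^2}{n}\cdot\frac{\kappa(N+n)}{\kappa(N+n)+N^2}.
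\]
\end{proposition}

\begin{proof}
If $\kappa=0$, then $R^2=S$ and equality holds. Let $\kappa\ge1$. For any matrix $Y$ depending on $T$ with $\EE Y=I$, expanding $\EE\norm{S_T^{1/2}Y-S_T^{-1/2}R^2}_F^2\ge0$ gives
\begin{equation}\label{e:trial}
\tr(R^2)\le\EE\tr(Y^\top S_TY).
\end{equation}
Let $Z=\frac N\kappa\sum_{i\notin T}S_{T\cup\{i\}}^{-1}d_id_i^\top$, and let $\ell_i=d_i^\top S_{T'}^{-1}d_i$, so that $\sum_{i\in T'}\ell_i=n$. By \eqref{e:exchange},
\[
\EE Z=I,\qquad\EE\tr(S_TZ)=\EE\sum_{i\in T'}(1-\ell_i)=N-n .
\]
With $c_{ij}=d_i^\top S_T^{-1}d_j$ we have $S_{T\cup\{i\}}^{-1}d_i=S_T^{-1}d_i/(1+c_{ii})$. Therefore
\[
\frac{\kappa^2}{N^2}\tr(Z^\top S_TZ)=\sum_{i,j\notin T}\frac{(d_i^\top d_j)\,c_{ij}}{(1+c_{ii})(1+c_{jj})}\le\sum_{i,j\notin T}(d_i^\top d_j)\,\Gamma_{ij},
\]
where
\[
\Gamma_{ij}\Let\frac{c_{ij}}{(1+c_{ii})(1+c_{jj})-c_{ij}^2}=\sum_{h\ge0}\frac{c_{ij}^{2h+1}}{(1+c_{ii})^{h+1}(1+c_{jj})^{h+1}}.
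\]
The inequality holds because the Gram matrix $(d_i^\top d_j)$ is positive semidefinite, and so is each term of the series, by the Schur product theorem.

We have $\Gamma_{ii}=\ell_i/(1+\ell_i)$, with $\ell_i$ computed in $T'=T\cup\{i\}$. By \eqref{e:exchange} and concavity, the diagonal terms have expected sum at most $\kappa n/(N+n)$. For $i\ne j$, the Woodbury formula gives $\Gamma_{ij}=d_i^\top S_{T\cup\{i,j\}}^{-1}d_j$. Every set $A$ of size $N+1$ satisfies
\[
\sum_{i,j\in A,\ i\ne j}(d_i^\top d_j)\,d_i^\top S_A^{-1}d_j=\tr S_A-n=N+1-n .
\]
Counting as in \eqref{e:exchange}, the off-diagonal terms have expected sum $\frac{\kappa(\kappa-1)}{N(N+1)}(N+1-n)$. Consequently
\[
\EE\tr(Z^\top S_TZ)\le N+1-n+\frac{N^2n}{\kappa(N+n)}.
\]
Take $Y=I+t(Z-I)$ in \eqref{e:trial}. Since $\tr S_T=k$, we obtain
\[
\tr(R^2)\le k-2t(n-1)+t^2n\Bigl(1+\frac{N^2}{\kappa(N+n)}\Bigr).
\]
Minimizing over $t$ gives the assertion.
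\end{proof}

The constructions use two classical facts on beta and Wishart matrices (see \cite{Mui82} for background). We include their short proofs. A \emph{Haar matrix} is a uniformly distributed real matrix with orthonormal rows.

\begin{lemma}\label{l:random}
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Let $U$ be an $n\times K$ Haar matrix and let $A$ be a fixed set of size $k\ge n+2$. Then $\EE[(U_AU_A^\top)^{-1}]=\frac{K-n-1}{k-n-1}I$. If $k\ge n+8$, each diagonal entry of $(U_AU_A^\top)^{-1}$ has $L^4$ norm at most $K$.
\item Let $Y$ be a fixed $n\times k$ matrix with $k\ge n+8$, let $W$ have independent standard Gaussian entries, and let $\eta>0$. Each diagonal entry of $\bigl((Y+\eta W)(Y+\eta W)^\top\bigr)^{-1}$ has $L^2$ norm at most $\eta^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The reciprocal of the $j$th diagonal entry of $(BB^\top)^{-1}$ is the squared distance from row $j$ of $B$ to the span of the other rows. We condition on those other rows.

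In (a), row $j$ of $U$ is uniform on the unit sphere of a space of dimension $K-n+1$. The distance is the length of its projection onto the vectors of that space supported on $A$, which almost surely form a subspace of dimension $k-n+1$. So the squared distance has the law $\mathrm{Beta}\bigl(\frac{k-n+1}2,\frac{K-k}2\bigr)$, or equals $1$ if $k=K$. Its moment of order $-h$ is $\prod_{l=1}^h\frac{K-n+1-2l}{k-n+1-2l}$ for $2h\le k-n$. The expected matrix is scalar by invariance under left multiplication by orthogonal matrices.

In (b), the squared distance is $\eta^2$ times a noncentral $\chi^2$ variable with $k-n+1$ degrees of freedom. This variable stochastically dominates the central one, whose moment of order $-2$ is $1/\bigl((k-n-1)(k-n-3)\bigr)\le1$.
\end{proof}

\section{Proofs of the results of Section \ref{s:problem}}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:main}}
Choose orthonormal coordinates in which $\Sigma=\diag(\sigma_j)$ and $X=\diag(x_j)$. Put $\tau=\tr X$ and
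\[
w_j\Let\sigma_j/x_j^2=x_j(ax_j+b\tau),\qquad\text{so that}\qquad\sum_jw_j=q(X).
\]

\begin{proof}[Proof of \textup{(i)} and \textup{(ii)}]
The function $J$ is the supremum over $\lambda>0$ of the continuous functions $\tr\bigl(\Sigma\EE[(\lambda I+S_T)^{-1}]\bigr)$, so it is lower semicontinuous. It is finite for generic $D$. It therefore attains a finite minimum on the compact set $\norm{D}_F^2\le K$.

Let $D$ lie in this set with $J(D)<\infty$, and let $R$ be as in Corollary \ref{c:energy}. Convexity of $t^{-2}$ gives $(R^{-2})_{jj}\ge R_{jj}^{-2}$. If $\langle\cdot,\cdot\rangle_q$ is the inner product associated with $q$, then $\sum_jw_jR_{jj}/x_j=\langle X,R\rangle_q$. Jensen's inequality, the Cauchy--Schwarz inequality and Corollary \ref{c:energy} now give
\[
J(D)=\tr(\Sigma R^{-2})\ge\sum_jw_j\Bigl(\frac{R_{jj}}{x_j}\Bigr)^{-2}\ge\frac{q(X)^3}{\langle X,R\rangle_q^2}\ge\frac{q(X)^2}{q(R)}\ge\frac{q(X)^2}{K}.
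\]
This proves (i). If $J(D)=\Phi$, then $R$ is a multiple of $X$ and $q(R)=K$, which is the condition in (ii). Conversely, that condition gives $J(D)=\frac{q(X)}K\sum_jw_j=\Phi$. When it holds, Corollary \ref{c:energy} is an equality, so for $k<K$ the nonzero atoms are eigenvectors of $X$. By \eqref{e:X} they are eigenvectors of $\Sigma$.
\end{proof}

\begin{proof}[Proof of \textup{(iii)}]
We group the coordinates on which $X$ is nearly constant and give each group its own tight frame. The surplus $s\Let k-n$ of available atoms is shared among the groups roughly in proportion to their contributions to $\tr X$. A small perturbation then takes care of the rare subsets that leave some group with too few atoms.

Let $p=k/K$ and $\delta\in(0,1/4]$, and assume that
\[
s\ge C_0\delta^{-3}\sqrt k\,(\log2k)^{3/2}
\]
for a large absolute constant $C_0$. In particular $1/k\le1/s\le\delta$.

\emph{The blocks.} Round each $x_j$ up to the nearest number of the form $(1+\delta)^h\delta\tau/n$ with $h\in\{0,1,2,\dots\}$. Let $\rho_1,\dots,\rho_L$ be the distinct values obtained, let $l(j)$ be the index of the value assigned to $x_j$, and let $n_l$ be the multiplicity of $\rho_l$. Then
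\[
\tau'\Let\sum_ln_l\rho_l\le(1+2\delta)\tau,\qquad L\le n,\qquad L=O(\delta^{-1}\log2k).
\]
For $C_0$ large enough, $u\Let\delta^2s/(2L)$ satisfies $u\ge\max\bigl(8,\,4\sqrt{k\log2k}\bigr)$. This implies $L\le\delta s$. Define
\begin{equation}\label{e:alloc}
t_l\Let(1-2\delta)\,s\,\frac{n_l\rho_l}{\tau'}+\frac{\delta s}L,\qquad h_l\Let\frac1p+\frac{1-p}p\cdot\frac{n_l}{t_l}.
\end{equation}
Note that $\delta t_l\ge2u$ and $\sum_l(n_l+t_l)=k-\delta s$. Hence
\[
\sum_l\bigl\lceil(n_l+t_l)/p\bigr\rceil\le K-\delta s+L\le K,
\]
and we may choose integers $K_l\ge(n_l+t_l)/p$ with sum $K$. Since $1/p=(1+O(\delta))a$ and $(1-p)/(ps)=(1+O(\delta))b$,
\begin{equation}\label{e:budget}
\begin{aligned}
\sum_jx_j^2h_{l(j)}&\le\frac{\tr(X^2)}p+\frac{1-p}p\sum_l\frac{n_l^2\rho_l^2}{t_l}\\
&\le\frac{\tr(X^2)}p+\frac{1-p}p\cdot\frac{\tau'^2}{(1-2\delta)s}\le(1+O(\delta))\,q(X).
\end{aligned}
\end{equation}

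Let $U$ be the block diagonal $n\times K$ matrix whose blocks are independent $n_l\times K_l$ Haar matrices, block $l$ occupying the rows $j$ with $l(j)=l$. Let $k_l$ be the number of columns of block $l$ that belong to $T$. Let $\mathcal E$ be the event that $k_l\ge pK_l-u$ for all $l$. Hoeffding's inequality for sampling without replacement \cite{Hoe63} states that $\PP(k_l\le pK_l-u)\le e^{-2u^2/k}$. Thus $\PP(\mathcal E^c)\le k^{-31}$.

Put $t_l'=pK_l-n_l\ge t_l$. On $\mathcal E$ we have $k_l-n_l\ge8$ and $k_l-n_l-1\ge t_l'-2u\ge(1-\delta)t_l'$. There the matrix $H\Let(U_TU_T^\top)^{-1}$ exists almost surely. Lemma \ref{l:random}(a), applied conditionally on $T$ to the block $l=l(j)$, gives
\begin{equation}\label{e:good}
\EE[H_{jj};\mathcal E]\le\frac{K_l-n_l}{(1-\delta)t_l'}=\frac1{1-\delta}\Bigl(\frac1p+\frac{1-p}p\cdot\frac{n_l}{t_l'}\Bigr)\le\frac{h_l}{1-\delta}.
\end{equation}

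\emph{The perturbation.} Let $W$ be an independent standard Gaussian $n\times K$ matrix, and set
\[
\eta^2\Let k^{-12}K^{-1},\qquad\widetilde U\Let U+\eta W,\qquad\widetilde H\Let(\widetilde U_T\widetilde U_T^\top)^{-1}.
\]
On $\mathcal E$ define $\Xi=\eta^2\norm{W_T}_F^2\tr H$. Given $T\in\mathcal E$, the two random factors are independent, with $L^4$ norms $O(nk)$ and at most $nK$ respectively. So $\EE[\Xi^4;\mathcal E]=O(k^{-36})$. By Markov's inequality, the event $\mathcal G=\mathcal E\cap\{\Xi\le\delta^2\}$ satisfies
\[
\PP(\mathcal G^c)\le k^{-31}+O(k^{-36}\delta^{-8})=O(k^{-28}).
\]
On $\mathcal G$, every $v\in\R^n$ satisfies $\norm{\eta W_T^\top v}^2\le\Xi\,\norm{U_T^\top v}^2\le\delta^2\norm{U_T^\top v}^2$, and so $\widetilde H\preceq(1-\delta)^{-2}H$. For the complement, Lemma \ref{l:random}(b) and the Cauchy--Schwarz inequality give
\[
\EE[\widetilde H_{jj};\mathcal G^c]\le\eta^{-2}\,\PP(\mathcal G^c)^{1/2}=O(K/k^2)=O(\delta/p).
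\]
Together with \eqref{e:good} and $h_l\ge1/p$, this shows that
\begin{equation}\label{e:diag}
\EE\widetilde H_{jj}\le(1+O(\delta))\,h_{l(j)} .
\end{equation}

\emph{The dictionary.} Let $D=\diag\bigl(x_j\sqrt{h_{l(j)}}\bigr)\widetilde U$. By \eqref{e:diag} and \eqref{e:budget},
\begin{align*}
\EE J(D)&=\sum_jw_j\,\frac{\EE\widetilde H_{jj}}{h_{l(j)}}\le(1+O(\delta))\,q(X),\\
\EE\norm{D}_F^2&=(1+\eta^2K)\sum_jx_j^2h_{l(j)}\le(1+O(\delta))\,q(X).
\end{align*}
The dictionary $\widehat D=\sqrt K\,D/\norm{D}_F$ has energy $K$ and cost $J(D)\norm{D}_F^2/K$. By the Cauchy--Schwarz inequality, $\zeta\Let(J(\widehat D)/\Phi)^{1/2}$ has mean at most $1+O(\delta)$. By (i), $\zeta\ge1$. Markov's inequality applied to $\zeta-1$ shows that $J(\widehat D)\le(1+O(\delta))\Phi$ with probability at least $1/2$. It remains to take $\delta=c\varepsilon$ for a small absolute constant $c$.
\end{proof}

The construction is summarized below.

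\begin{algorithm}[H]
\caption{A nearly $\ell_2$-optimal dictionary under erasures.}\label{algo}
\KwIn{A positive definite $\Sigma$, integers $k\le K$, and $\varepsilon$ as in Theorem \ref{t:main}(iii).}
\KwOut{A dictionary of energy $K$ and its optimal scheme.}
\nl Pass to an orthonormal eigenbasis of $\Sigma$, solve \eqref{e:X}, and put $\delta=c\varepsilon$.

\nl Round the eigenvalues of $X$ up to the grid $(1+\delta)^h\delta\tr(X)/n$, $h\ge0$, and group equal values.

\nl Compute $t_l$ and $h_l$ from \eqref{e:alloc}. Choose integers $K_l\ge(n_l+t_l)K/k$ with sum $K$.

\nl Draw the block diagonal Haar matrix $U$ and the Gaussian matrix $W$.

\nl Put $D=\diag\bigl(x_j\sqrt{h_{l(j)}}\bigr)\bigl(U+k^{-6}K^{-1/2}W\bigr)$, rescale it to energy $K$, and return to the original basis.

\nl Output $D$ and $f(T,v)=D_T^\top S_T^{-1}v$.
\end{algorithm}

\subsection{Proof of Lemma \ref{l:singular}}
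\begin{proof}
We use the projection argument of \cite{SC17}. Let $P$ be the orthogonal projection onto $\image\Sigma$, so that $PV=V$ almost surely. If $(D,f)$ is feasible for \eqref{e:problem}, then so is $(PD,f)$, with the same cost. For unit atoms, replace $d_i$ by $Pd_i/\norm{Pd_i}$, or by any unit vector of $\image\Sigma$ if $Pd_i=0$, and multiply its coefficient by $\norm{Pd_i}\le1$. This preserves feasibility and does not increase the cost.
\end{proof}

\subsection{Proof of Theorem \ref{t:unit}}
\begin{proof}
For a dictionary of finite cost, the Cauchy--Schwarz inequality gives
\[
(\tr\Sigma^{1/2})^2\le\tr(\Sigma R^{-2})\tr(R^2)=J(D)\tr(R^2).
\]
The bound of Proposition \ref{p:unit}, divided by $k$, converges to
\[
1-\frac{\beta(1-p)(1+\beta)}{1+(1-p)\beta}=\frac{1-(1-p)\beta^2}{1+(1-p)\beta}.
\]
This proves the lower bound.

For the upper bound let $D=M_*^{1/2}U$, with $M_*$ from \eqref{e:SC} and $U$ an $n\times K$ Haar matrix. By Lemma \ref{l:random}(a), $\EE J(D)=\frac{K-n-1}{k-n-1}(\tr\Sigma^{1/2})^2/K$. Each $\norm{d_i}^2$ is distributed as
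\[
K\,\frac{\sum_{j\le n}\alpha_jg_j^2}{\sum_{j\le K}g_j^2},\qquad\alpha_j=\frac{\sqrt{\sigma_j}}{\tr\Sigma^{1/2}},
\]
where the $g_j$ are independent standard Gaussians. Let $\alpha=\max_j\alpha_j$. By \cite[Lemma 1]{LM00}, each of the events
\[
\sum_{j\le n}\alpha_jg_j^2\ge1+2\sqrt{\alpha t}+2\alpha t,\qquad\sum_{j\le K}g_j^2\le K-2\sqrt{Kt}
\]
has probability at most $e^{-t}$. Take $t=2\log K$, so that $\alpha t\to0$. With probability at least $1-2/K$, all atoms satisfy $0<\norm{d_i}^2\le1+o(1)$. Some realization in this event has cost at most $\EE J(D)/(1-2/K)$. After its atoms are normalized, each $S_T$ is at least $(1+o(1))^{-1}$ times its former value. Hence
\begin{equation}\label{e:unitupper}
\Ju\le(1+o(1))\,\frac{K-n-1}{k-n-1}\cdot\frac{(\tr\Sigma^{1/2})^2}K ,
\end{equation}
which gives the upper bound. The derivation of \eqref{e:unitupper} used only $k\ge n+2$, $K\to\infty$ and $\alpha\log K\to0$.
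\end{proof}

\subsection{Proof of Proposition \ref{p:iso}}
\begin{proof}
Here $X=xI$ with $x^4(a+bn)=1/n$, and $a+bn=\frac{K-n+1}{k-n+1}$. This gives the value of $\Phi$. The upper bound on $J^*$ follows from Lemma \ref{l:random}(a) with $D=\sqrt{K/n}\,U$. The statement on $\Ju$ follows from \eqref{e:unitupper}, with $\alpha=1/n$.

For $k=K$ the equality statement is Theorem \ref{t:main}(ii), so let $k<K$. If $J(D)=\Phi$, then $R$ is scalar and Corollary \ref{c:energy} is an equality. So $\det S_{T\cup\{i\}}/\det S_T=1+d_i^\top S_T^{-1}d_i$ is constant. Two $k$-subsets that differ by one exchange therefore have equal determinants, and hence all $k$-subsets do.

Suppose now that $\det S_T$ is a positive constant. Then $1-\ell_i=\det S_{T'\setminus\{i\}}/\det S_{T'}$ does not depend on $i\in T'$, so $\ell_i=n/(k+1)$. By \eqref{e:exchange},
\[
\EE[S_T^{-1}]\,S=I+\frac{K-k}{k+1}\,\EE\sum_{i\in T'}\frac{S_{T'}^{-1}d_id_i^\top}{1-\ell_i}=\frac{K-n+1}{k-n+1}\,I .
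\]
Thus $J(D)=\frac{K-n+1}{k-n+1}\cdot\frac1n\tr(S^{-1})$, which equals $\Phi$ exactly when $S=\frac KnI$. For a tight frame some $k$-subset spans, so a constant determinant is automatically positive. This proves the characterization.

Finally let $S=\frac KnI$. Then $\det S_T/\det S$ is the principal minor of $I-\frac nKD^\top D$ on the erased indices. The minors of order one are all equal exactly when the atoms have unit length. For $k=K-2$, constancy of the determinants implies constancy on sets of size $K-1$, because $\ell_i=n/(k+1)$. So the atoms have unit length in this case too. For unit atoms, the minors of order two are all equal exactly when $|d_i^\top d_j|$ is constant.
\end{proof}

\subsection{Proof of Theorem \ref{t:manova}}
\begin{proof}
It suffices to treat uniform $k$-subsets. The case of independent erasures follows by conditioning on $|T|$, since $|T|/K\to p$ in probability.

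For $\lambda>0$ put
\[
F(\lambda)\Let\frac1K\sum_j\frac{\theta_j}{\lambda+\theta_j},\qquad y(\lambda)\Let\int\frac{t}{\lambda+t}\,\nu(dt)\in\bigl(0,\min(p,\gamma)\bigr).
\]
After the dilation $t\mapsto\gamma t$, and with the missing mass placed at $0$, the measure $\nu$ is the free multiplicative convolution of the Bernoulli laws with means $p$ and $\gamma$; see \cite[equations (1) and (3)]{Kun23}. These laws have $S$-transforms $(1+z)/(p+z)$ and $(1+z)/(\gamma+z)$. Multiplying them gives the standard equation
\[
\Psi\bigl(y(\lambda)\bigr)=\lambda\gamma,\qquad\text{where}\quad\Psi(y)\Let\frac{\gamma-y}{y}\cdot\frac{p-y}{1-y}.
\]
The function $\Psi$ is strictly decreasing on $(0,\min(p,\gamma)]$. Every limit point $y$ of $\EE F(\lambda)$ lies in $[0,\min(p,\gamma)]$. By Corollary \ref{c:ridge}, either $y=0$ or $\Psi(y)\ge\lambda\gamma$. Hence $\limsup\EE F(\lambda)\le y(\lambda)$.

Adding an atom changes $Q_T=S_T(\lambda I+S_T)^{-1}$ by a matrix of rank at most one that lies between $0$ and $I$. So exchanging one element of $T$ changes $F(\lambda)=\frac1K\tr Q_T$ by at most $1/K$. Revealing the elements of $T$ one at a time gives a martingale with $k$ increments bounded by $1/K$, and the variance of $F(\lambda)$ is at most $1/K$. Therefore
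\begin{equation}\label{e:plus}
\EE\bigl(F(\lambda)-y(\lambda)\bigr)_+\longrightarrow0\qquad\text{for every }\lambda>0 .
\end{equation}

For $\lambda>0$ we have
\[
\frac1K\sum_j\frac1{\lambda+\theta_j}=\frac{r/K-F(\lambda)}\lambda,\qquad\int\frac{\nu(dt)}{\lambda+t}=\frac{\min(p,\gamma)-y(\lambda)}\lambda .
\]
Since $r/K\to\min(p,\gamma)$, the first inequality follows from \eqref{e:plus}. For $\lambda=0$, monotone convergence provides $\lambda'>0$ with $c_1<\int\nu(dt)/(\lambda'+t)$, and we use $1/\theta_j\ge1/(\lambda'+\theta_j)$. The sums are nonnegative and $c_1$ is arbitrary, so the bound in expectation follows as well.

For the second inequality, write
\[
\frac1K\sum_j\log(1+\xi\theta_j)-\int\log(1+\xi t)\,\nu(dt)=\int_0^\xi\frac{F(1/v)-y(1/v)}v\,dv .
\]
The integrand is at most $F(1/v)/v\le\frac1K\sum_j\theta_j\le1$. By \eqref{e:plus} and dominated convergence, the positive part of the left side tends to zero in expectation. This gives the inequality both in probability and in expectation.
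\end{proof}

\section{Conclusion and future directions}\label{s:conclusion}

Under random erasures, the role of the frame operator passes to the harmonic mean $R^2=(\EE[S_T^{-1}])^{-1}$, and the trace constraint of \cite{SC17} becomes the quadratic constraint $q(R)\le K$. This determines the optimal cost of \eqref{e:problem} asymptotically for every distribution. The regularized form of the same constraint identifies the MANOVA spectrum as extremal.

Several questions are not settled here. For unit atoms and general $\Sigma$, the two bounds of Theorem \ref{t:unit} do not always meet. We do not know the smallest surplus $k-n$ for which Theorem \ref{t:main}(iii) holds. To show that ETFs themselves attain the bound of Theorem \ref{t:manova} at $\lambda=0$, one would need to control the smallest singular values of their random subsets. Finally, we have not addressed the restricted isometry criterion of \cite{HGMZ21}, or the suggestion in \cite{HZ16} that an ETF minimizes the mean logarithm of the noise amplification in every dimension where one exists.

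\end{document}
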